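# Worst-case growth of free disposal outer approximations: doubly exponential for four or more objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** The method of Gourion and Luc for nonconvex problems with $n$ objectives solves one scalar problem at each new vertex of an outer approximation. Their count of at most $n^{k-1}$ problems at iteration $k$ is the exact worst case for $n\le3$. We show that for fixed $n\ge4$ and large $k$ the worst case lies between $\exp(c(\sqrt{n-1})^k)$ and $\exp(C(\sqrt{n-1}+1)^k)$, and that it is $\exp\Theta(2^k)$ for $n=4,5$. For $n\ge5$, on a class of outcome sets where the version with tolerance $\epsilon$ terminates, its worst-case total is $\exp\exp\Theta(1/\epsilon)$ scalar problems. On the same class, thinning the vertices reduces this to $O(\epsilon^{-(n-1)})$.

**Keywords** Nonconvex multiobjective problem · Free disposal polyhedron · Scalarization · Worst-case complexity

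**AMS Subject Classification** 90C29 · 90C26 · 90C60

## 1 Introduction

Let $n\ge2$. For $a,b\in\mathbb R^n$ we say that $a$ is *above* $b$, written $a\geqq b$, if $a_i\ge b_i$ for all $i$. We say that $a$ is *strictly below* $b$, written $a<b$, if $a_i<b_i$ for all $i$. The unit vectors are $e_1,\dots,e_n$, their sum is $e$, and $e_M=\sum_{i\in M}e_i$. The restriction of $x$ to an index set $S$ is $x_S$. Constants $c,C>0$ may depend on $n$.

Consider the multiobjective problem
$$\operatorname{Max}\ f(x)\quad\text{subject to }x\in X,\tag{VP}$$
whose outcome set $A=f(X)$ is a nonempty compact subset of $\operatorname{int}\mathbb R^n_+$. Every such set occurs, for instance with $f$ the identity. The free disposal hull of $A$ is $A^\lozenge=(A-\mathbb R^n_+)\cap\mathbb R^n_+$, and its ideal point $\alpha^0$ is the coordinatewise supremum of $A$.

Gourion and Luc [5] generate weakly efficient solutions of (VP) from a decreasing sequence of finite unions of boxes $A_k\supseteq A^\lozenge$, starting with $A_1=[0,\alpha^0]$. For each $\alpha$ in the set $W_k$ of maximal points, or vertices, of $A_k$, a scalar problem gives $t_\alpha=\max\{t:t\alpha\in A^\lozenge\}$. All cuts are then made at once:
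$$A_{k+1}=A_k\setminus\bigcup_{\alpha\in W_k}\big(t_\alpha\alpha+\operatorname{int}\mathbb R^n_+\big).$$
We assume that the scalar problems are solved exactly. Iteration $k$ requires
$$N_k(A)=|W_k\setminus(W_1\cup\dots\cup W_{k-1})|$$
of them. How large can this number be? A cut replaces a vertex by at most $n$ others, and the maximum is given as $n^{k-1}$ in [5, Sect. 5]. However, a cut may also hit vertices other than its own.

Let us review what is known. The sets $A_k$ are polyblocks in the sense of Tuy [11], and their vertices correspond to the local upper bounds of Klamroth, Lacour and Vanderpooten [8]. After $N$ cuts there are at most $2N+1$ vertices when $n=3$, by Dächert and Klamroth [3]. In general there are $O(N^{\lfloor n/2\rfloor})$, and this order is attained [7,8]. These results concern freely chosen cuts. Applied repeatedly, they give $\ln N_k(A)=O(\lfloor n/2\rfloor^k)$ for $n\ge4$. They give no lower bound, because each cut of the method must lie on the ray through a vertex left by earlier cuts. The paper [6] discusses the convergence rate of free disposal approximation, mainly for two objectives. Rashwan [10] has recently proposed refining several polyblock vertices concurrently, and Alshahrani [1] observes in convex examples that batches of cuts can accelerate the growth of the vertex set. Similar growth questions have been studied for iterated planar Voronoi diagrams by Frank and Hart [4], and for iterated point–line configurations by Cooper and Walters [2], who prove doubly exponential growth. We know of no earlier example with $N_k(A)>n^{k-1}$.

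We prove that for every fixed $n\ge4$ and all large $k$,
$$c\Big(\sqrt{2\lfloor n/2\rfloor}\Big)^{k}\ \le\ \ln\max_A N_k(A)\ \le\ C\Big(\min\big\{\lfloor n/2\rfloor,\ 1+\sqrt{n-1}\big\}\Big)^{k}.\tag{1}$$
The two bases coincide for $n=4,5$, and they never differ by more than $1$. Thus the worst-case growth is doubly exponential. Its base is $\sqrt n+O(1)$, far below the value $\lfloor n/2\rfloor$ suggested by the sharp bound for arbitrary cuts. One specially constructed set $A$ gives the lower bound for all large $k$.

Section 2 rewrites the method in logarithmic coordinates and settles the case $n\le3$. The upper bound in (1) is proved in Sect. 3 and the lower bound in Sect. 4. Section 5 shows that omitting shallow cuts, as proposed in [5], does not prevent the growth when $n\ge5$, and gives a rule which does.

## 2 Free disposal polyhedra in logarithmic coordinates

A set $U$ is an *upper set* if $U+\mathbb R^n_+=U$. Its minimal points are its *vertices*. Every point of a closed upper subset of $\mathbb R^n_+$ is above a vertex. For $P\subseteq\mathbb R^n$ put
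$$U[P]=\{x\in U:\ x<p\text{ for no }p\in P\}.$$
The substitution $x_i=\ln(\alpha_i^0/y_i)$ maps the strictly positive points of $A^\lozenge$ and $A_k$ onto closed upper sets $F$ and $U_k$. For a vertex $v$ of $U_k$ define its *depth* and its *contact point* by
$$s(v)=\min\{s\ge0:v+se\in F\},\qquad p(v)=v+s(v)e.$$
If $v$ corresponds to $\alpha$, then $s(v)=-\ln t_\alpha$. Let $Z_k$ be the set of all vertices of $U_1,\dots,U_k$, with $Z_0=\emptyset$. We call $L_k=p(Z_{k-1})$ the *history*. The method now reads
$$U_k=\mathbb R^n_+[L_k],\qquad L_k\subseteq F\subseteq U_k .$$
A vertex of positive depth is cut off as soon as it appears. Hence every such vertex of $U_k$ is counted by $N_k(A)$.

This recursion makes sense for every nonempty closed upper set $F\subseteq\mathbb R^n_+$. The sets $U_1,\dots,U_k$, together with the contact points of $Z_{k-1}$, form a *run* produced by $F$. Suppose that for some $R>0$,
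$$Re_1,\dots,Re_n\in F.\tag{2}$$
Then all vertices lie in $[0,R]^n$. Moreover $F$ comes from an outcome set with ideal point $e$, namely the image of $F\cap[0,R]^n$ under $y_i=\exp(-x_i)$. All sets constructed in our lower bounds will satisfy (2).

**Lemma 2.1** *Let $P$ be finite and nonempty, and let $U=\mathbb R^n_+[P]$.*

(i) *If $v$ is a vertex of $U$ and $v_i>0$, then some $p\in P$ has $p_i=v_i$ and $p_j>v_j$ for all $j\ne i$.*

(ii) *The number of vertices of $U$ is at most $(n-1)|P|+1$ for $n=2,3$, and at most $C|P|^{\lfloor n/2\rfloor}$ for every $n$.*

*Proof* Since $P$ is finite, a single $p\in P$ satisfies $v-\tau e_i<p$ for all small $\tau>0$. As $v\not<p$, assertion (i) follows.

Assertion (ii) is due to [3,7]; see [8, Sect. 5.1]. Ties between coordinates do not matter. Indeed, if $P'$ is a perturbation of $P$ by less than $\tau$ in each coordinate and $U'=\mathbb R^n_+[P']$, then $U+\tau e\subseteq U'$ and $U'+\tau e\subseteq U$. For small $\tau$, every vertex of $U$ therefore has its own nearby vertex of $U'$. □

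The next lemma allows us to choose $F$ one iteration at a time.

**Lemma 2.2** *Consider a run $U_1,\dots,U_k$.*

(i) *Every nonempty closed upper set $F'$ with $L_k\subseteq F'\subseteq U_k$ produces this run.*

(ii) *Choose some vertices $v$ of $U_k$ and numbers $s_v>0$, and let $P$ consist of the points $v+s_ve$. Suppose that no point of $L_k\cup P$ is strictly below a point of $P$. Then $F'=U_k[P]$ continues the run with $U_{k+1}=U_k[P]$, and $p(v)=v+s_ve$ for the chosen vertices.*

(iii) *A run continued indefinitely is produced by $\bigcap_kU_k$.*

*Proof* For $v\in Z_{k-1}$, the point $p(v)$ belongs to $F'$, while the earlier points of its ray do not belong to $U_k$. Thus (i) follows by induction.

In (ii), the set $F'$ contains $L_k\cup P$. So (i) applies, and the chosen vertices have the stated contact points. Hence $F'\subseteq U_{k+1}\subseteq U_k[P]=F'$.

The intersection in (iii) contains every history, so (i) applies again. □

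In the situation of (ii) we say that each chosen vertex is *moved by* $s_v$. The other vertices cut off nothing further, but their contact points enter the history and restrict later moves.

**Proposition 2.3** *For $n=2,3$ and every $k$, one has $\max_AN_k(A)=n^{k-1}$.*

*Proof* Lemma 2.1(ii) gives $|W_{k+1}|\le(n-1)\sum_{i\le k}|W_i|+1$, so $|W_k|\le n^{k-1}$ by induction.

Conversely, suppose that no vertex of $U_k$ lies in $L_k$, as is true for $k=1$. Then no vertex is above a point of $L_k$, so we may move all vertices by the same small $\sigma_k>0$. The vertices of $U_{k+1}$ are the distinct points $v+\sigma_ke_i$, and none of them lies in $L_{k+1}$. Taking the $\sigma_k$ summable ensures (2). □

## 3 The upper bound

We shall count the restrictions of the vertices to all sets of coordinates simultaneously. The main point is that $q$ coordinates of a new vertex are determined, up to a bounded ambiguity, by at most $n+2q-2$ coordinates of $q$ old vertices.

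Let $J$ be a set of $q$ indices, and let $g=(g_{ij})$ be nonnegative weights on the arcs of the complete digraph on $J$. A set $G$ of arcs is a *skeleton* of $g$ if the following holds for every $t$: any two indices on a cycle with all weights at most $t$ are joined in both directions by paths of $G$ with all weights at most $t$.

**Lemma 3.1** *Every $g$ has a skeleton with at most $2q-2$ arcs.*

*Proof* We use the standard contraction of cycles. Start with $G=\emptyset$ and let $t$ increase through the values of $g$. Contract the strong components of $G$. As long as arcs of weight at most $t$ form a simple cycle through $r\ge2$ components, add these $r$ arcs and contract again. When no such cycle remains, the required property holds for $t$. Each addition removes at least $r-1$ components, and $r\le2(r-1)$. □

**Lemma 3.2** *Fix a set $G$ of arcs and real numbers $c_{ij}$, $(i,j)\in G$. Let $\Sigma\subset\mathbb R^J$ be finite. Suppose that each $s\in\Sigma$ has nonnegative weights $g^s$ such that*

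(a) *$G$ is a skeleton of $g^s$, and $g^s_{ij}=c_{ij}+s_i-s_j$ for $(i,j)\in G$;*

(b) *if $s'\in\Sigma$ and $s'_i<s_i$, then some $j$ satisfies $s'_j>s_j$ and $s'_j-s_j\ge g^s_{ij}$.*

*Then $|\Sigma|$ is bounded by a number depending only on $q$.*

*Proof* Let $i,j$ lie in one strong component of $G$. Write $d_{ij}$ for the least $c$-length of a simple path of $G$ from $i$ to $j$, and put $\ell_{ij}=d_{ij}+d_{ji}$. Summing (a) along paths gives
$$-d_{ji}\le s_j-s_i\le d_{ij}\qquad\text{for all }s\in\Sigma.\tag{3}$$
The $c$-length and the $g^s$-length of a closed walk in $G$ are equal. Therefore, if $i,j$ lie on a cycle whose $g^s$-weights are at most $\Delta$, then
$$\ell_{ij}\le(2q-2)\Delta.\tag{4}$$

Order $\Sigma$ and colour each pair by the signs of the coordinates of its difference. By Ramsey's theorem it suffices to bound $T$ for a sequence $s^0,\dots,s^{2T}$ of distinct points of $\Sigma$ in which each coordinate is strictly increasing, strictly decreasing or constant. Let $J_+$ and $J_-$ be the sets of increasing and decreasing coordinates. They are not both empty if $T\ge1$.

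Fix $1\le t\le T$, and put $s=s^{2t-1}$ and $\Delta_j=|s_j^{2t}-s_j^{2t-2}|$. By (b) with $s'=s^{2t}$, each $i\in J_-$ has an arc to some $j\in J_+$ with $g^s_{ij}\le\Delta_j$. By (b) with $s'=s^{2t-2}$, the same holds with $J_+$ and $J_-$ exchanged. These arcs contain a cycle. Let $j$ maximize $\Delta_j$ on this cycle, and let $i$ be its predecessor. Then (4) holds with $\Delta=\Delta_j$.

The coordinates $i$ and $j$ move in opposite directions. Their difference is therefore monotone along the whole sequence, and between $s^{2t-2}$ and $s^{2t}$ it changes by
$$\Delta_i+\Delta_j>\ell_{ij}/(2q-2).$$
By (3), a given pair $(i,j)$ arises for fewer than $2q$ values of $t$. Hence $T<2q^3$. □

For a nonempty index set $S$ let $\pi_k(S)=|\{v_S:v\in Z_k\}|$.

**Lemma 3.3** *One has*
$$\pi_{k+1}(S)\le C\max\ \pi_k(S_1)\cdots\pi_k(S_q),$$
*where the maximum is over $1\le q\le|S|$ and nonempty index sets with $|S_1|+\dots+|S_q|\le n+2q-2$.*

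*Proof* The restrictions of the points of $Z_k$ are covered by the term with $q=1$ and $S_1=\{1,\dots,n\}$. Let $v$ be a vertex of $U_{k+1}$ with $v_S\ne0$. Put $J=\{i\in S:v_i>0\}$ and $q=|J|$. For $i\in J$, Lemma 2.1(i) provides a contact point
$$p^i=u^i+s_ie,\qquad u^i\in Z_k,$$
with $p^i_i=v_i$ and $p^i_l>v_l$ for $l\ne i$. Let $w$ be the coordinatewise minimum of the $p^i$. Then $w_l=v_l$ for $l\in J$, and $w_l>v_l$ for $l\notin J$. Partition $\{1,\dots,n\}$ into sets $E_i$, $i\in J$, such that $w_l=p^i_l$ on $E_i$. Necessarily $i\in E_i$. For $i\ne j$ in $J$ define
$$g_{ij}=\min_{l\in E_j}(p^i_l-w_l)\ge0,$$
and let $l(i,j)$ attain the minimum. Take a skeleton $G$ of $g$ as in Lemma 3.1, and put
$$S_i=E_i\cup\{l(i,j):(i,j)\in G\}.$$
Then $\sum_i|S_i|\le n+2q-2$.

The *code* of $v$ consists of $J$, the sets $E_i$, the skeleton $G$, the indices $l(i,j)$ for its arcs, and the restrictions $u^i_{S_i}$. Apart from these restrictions, a code can be chosen in boundedly many ways. Since $v_i=u^i_i+s_i$ for $i\in J$, the code and $s=(s_i)_{i\in J}$ determine $v_S$. It remains to show that boundedly many vectors $s$ share a code. Choose one vertex for each such vector. We verify the hypotheses of Lemma 3.2.

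For $(i,j)\in G$ and $l=l(i,j)$ we have $g_{ij}=(u^i_l-u^j_l)+s_i-s_j$. The bracket is determined by the code, which gives (a).

For (b), let $v'$ have the same code, with associated vectors $w'$ and $s'$, and suppose $s'_i<s_i$. Since $v'\not<p^i$, there is an index $l$ with $v'_l\ge p^i_l$. If $l\in E_j$, then
$$s'_j-s_j=w'_l-w_l\ \ge\ v'_l-w_l\ \ge\ p^i_l-w_l\ \ge\ 0 .$$
Thus $j\ne i$ and $s'_j-s_j\ge g_{ij}$. If $l\notin J$, the first inequality is strict. If $l\in J$, then $l=j$ and the last inequality is strict. In both cases $s'_j>s_j$. □

**Theorem 3.4** *For $n\ge4$, every outcome set and every $k$,*
$$\ln|W_1\cup\dots\cup W_k|\le C\Big(\min\big\{\lfloor n/2\rfloor,\ 1+\sqrt{n-1}\big\}\Big)^k.$$
*The bound remains true if some cuts are omitted.*

*Proof* Put $\mu=\sqrt{n-1}-1$ and $\lambda=\mu+2$, so that $\lambda\mu=n-2$. Let
$$a_k=\max_{S\ne\emptyset}\frac{\ln\pi_k(S)}{\mu+|S|}.$$
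By Lemma 3.3, for some $q\le|S|$,
$$\ln\pi_{k+1}(S)\le\ln C+a_k(\mu q+n+2q-2)=\ln C+\lambda a_k(\mu+q).$$
We may take $C\ge1$. Then $a_{k+1}\le\lambda a_k+\ln C$, and $\ln|Z_k|=O(\lambda^k)$.

The other bound follows from $|Z_{k+1}|\le|Z_k|+C|Z_k|^{\lfloor n/2\rfloor}$. Both arguments use only that the cuts defining $U_{k+1}$ are made at contact points of vertices in $Z_k$. □

## 4 The lower bound

The $O(N^{\lfloor n/2\rfloor})$ bound is known to be attained by staircases placed in complementary coordinate planes, whose numbers of vertices multiply [7]. We build a product configuration of this kind which reproduces itself under the method. The coordinates are arranged in an array, and the factors of the product alternate between its rows and its columns.

### 4.1 Frames

Let $d\ge2$ and $I=\{1,\dots,2d\}$. The *rows* are $\{1,\dots,d\}$ and $\{d+1,\dots,2d\}$. The *columns* are the pairs $\{i,d+i\}$. Each row meets each column exactly once. In this subsection all points lie in $\mathbb R^I$.

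Fix one of these two partitions. Write $B(i)$ for the block containing $i$, and $B'(i)=B(i)\setminus\{i\}$. Given a *centre* $z$, a *scale* $\gamma>0$ and finite sets $V_i$, $i\in I$, define the *offset* of $v\in V_i$ by
$$\bar v=\gamma^{-1}\big(v-z+(z_i-v_i)e\big).$$
Thus $\bar v_i=0$. We call $V=\bigcup_iV_i$ an *$m$-frame* if, for each $i$, every $v\in V_i$ has $\bar v_l>5$ for $l\notin B(i)$, and $V_i$ consists of:

- one *cover*, with $\bar v_l>5$ for all $l\in B'(i)$;
- for each $j\in B'(i)$, one *$j$-shield*, with $1<\bar v_j<2$ and $\bar v_l>5$ for $l\in B'(i)\setminus\{j\}$;
- $m$ *main points*, with $2<\bar v_l<4$ for $l\in B'(i)$ and with pairwise distinct restrictions $\bar v_{B(i)}$.

Adding a multiple of $e$ to $z$ changes no offset. A sufficiently small perturbation of $z$ also preserves the frame.

**Lemma 4.1** *Let $V$ be an $m$-frame with $m\ge9$, centre $z$ and scale $\gamma$. Let $r$ be the size of the blocks of the other partition. There are numbers $h(v)\in[0,7]$ such that, for all small $\eta>0$, the points and the set*
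$$\hat v=z+\gamma\bar v+\eta h(v)e,\qquad Y=\{x:x<\hat v\text{ for some }v\in V\}$$
*have the following properties:*

(i) *no $\hat v$ belongs to $Y$;*

(ii) *$z+7\eta e\notin Y$, and every $x\notin Y$ with $x<z+5\gamma e$ is above $z$;*

(iii) *the minimal points of $\mathbb R^I\setminus Y$ include an $m'$-frame $V'$ for the other partition, with centre $z$, scale $\eta$ and $m'/9\ge(m/9)^r$;*

(iv) *every $v\in V'_i$ satisfies $z<v<z+4\gamma e$, and $v_l<z_l+7\eta$ for all $l$ in the new block of $i$.*

*Proof* We may assume $z=0$ and $\gamma=1$. Let $m_0=\lfloor m/2\rfloor-1\ge m/3$. Choose sets $X^0\subset(0,\frac14)$ and $X^1\subset(3,4)$ of size $m_0$ such that the $m_0^2$ differences $x^1-x^0$ are distinct. Choose an $m$-element set $\Xi\subset(0,7)$ containing $X^0\cup X^1\cup\{\frac32,6\}$.

Set $h=0$ on covers and $h=7$ on shields. Map the main points of each $V_i$ bijectively to $\Xi$ in such a way that a larger value of $\sum_{l\in B'(i)}\bar v_l$ gives a smaller $h$. If $v,u\in V_i$ and $h(v)<h(u)$, then $\bar v_l>\bar u_l$ for some $l\in B'(i)$. For two main points this follows from their ordering and their distinct restrictions. In the other cases it follows from the ranges of the offsets. For small $\eta$ we therefore have
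$$v,u\in V_i,\quad h(v)<h(u)\quad\Longrightarrow\quad \bar v_l>\hat u_l\ \text{ for some }l\in B'(i).\tag{5}$$

For $v,u\in V_i$, the relation $\hat v<\hat u$ would require $h(v)<h(u)$, and is then excluded by (5). For $v\in V_i$ and $u\in V_j$ with $i\ne j$, we have $\hat v_j>1>\hat u_j$. This proves (i).

Every $\hat v$ has a coordinate at most $7\eta$. For the cover of $V_i$, the $i$th coordinate of $\hat v$ is $0$ and all others exceed $5$. This proves (ii).

Now fix a block $Q$ of the other partition and $\xi\in\Xi^Q$. For $i\in Q$, let $v^i\in V_i$ be the main point with $h(v^i)=\xi_i$. The blocks $B(i)$, $i\in Q$, partition $I$. So we may define $w$ by
$$w_i=\eta\xi_i,\qquad w_l=\bar v^i_l\qquad(i\in Q,\ l\in B'(i)).$$
We claim that $w\notin Y$. If $u\in V_j$ with $j\notin Q$, then $w_j>2>\hat u_j$. If $u\in V_i$ with $i\in Q$, then $w<\hat u$ requires $h(v^i)<h(u)$, and (5) gives a contradiction.

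Let $x\leqq w$ and $x\notin Y$. For $i\in Q$ we have $w_l<\hat v^i_l$ for every $l\ne i$, which forces $x_i=\eta\xi_i$. If $u$ is the $j$-shield of $V_i$, then $w_l<\hat u_l$ for every $l\ne j$, which forces $x_j\ge\hat u_j>1$. These points $x$ thus form a nonempty compact set. Hence $\mathbb R^I\setminus Y$ has a minimal point $x(Q,\xi)$ with
$$x(Q,\xi)_Q=\eta\xi,\qquad 1<x(Q,\xi)_l<4\quad(l\notin Q).$$

For $i\in Q$ we form $V'_i$ from points $x(Q,\xi)$ with $\xi_i\in X^0$. At scale $\eta$ their offsets equal $\xi_l-\xi_i$ on $Q$, and exceed $5$ outside $Q$. For the cover, take all other entries of $\xi$ equal to $6$. For the $j$-shield, change the entry $\xi_j$ to $\frac32$. For the main points, take all $\xi$ whose other entries lie in $X^1$. By the choice of $X^0$ and $X^1$, their offsets have distinct restrictions to $Q$. This gives
$$m'=m_0^r\ge(m/3)^r\ge9(m/9)^r,$$
and proves (iii) and (iv). □

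Starting from an $18$-frame $V^1$, repeated application of the lemma gives frames $V^2,V^3,\dots$ The exponent $r$ alternates between $2$ and $d$, so
$$\log_2|V^j|\ge(2d)^{\lfloor(j-1)/2\rfloor}.\tag{6}$$

### 4.2 The first frame

The method starts from a single vertex. We must lead it to a frame without leaving contact points that prevent the frame from moving. We first create a group of vertices which can move much farther than its diameter. From now on $n\ge4$. Write $x=(x_1,x',x_n)$, let $e'=(1,\dots,1)\in\mathbb R^{n-2}$, and let $\Delta_t$ be the set of points of $\mathbb Z_+^{n-2}$ with coordinate sum $t$.

**Lemma 4.2** *Let $D>T\ge1$ be integers. There is a run whose history meets every coordinate axis and for which, after a translation of the coordinates, the set $K=\{x:x<De\}$ has the following properties:*

(i) *the history does not meet $K$;*

(ii) *the vertices of the last polyhedron in $K$ are $(\frac12,0,0)$ and the points $(0,w,0)$, $w\in\Delta_T$.*

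*Proof* Put $D_t=D+T-t$, $f_t=D_0+\dots+D_t$ and $H=(T+3)D_0$. Then $f_T+D<H$. At the first iteration move $0$ by $H$. At the second, move $He_n$ by $H-\frac12$ and $He_1$ by $D_0$. These moves satisfy Lemma 2.2(ii). Now take $He_1$ as the origin, and let
$$K_t=\{x:x<(D_t,\,D_te',\,H+1)\}.$$
We continue the run so that, for $0\le t\le T$, the history $L_{t+3}$ avoids $K_t$, and $U_{t+3}\cap K_t$ consists of the points of $K_t$ above one of
$$(-\tfrac12,w,H),\qquad(0,w,f_t),\qquad(\tfrac12,0,f_t)\qquad(w\in\Delta_t).\tag{7}$$

For $t=0$, every history point has a middle coordinate at least $D_0$. A point of $K_0$ belongs to $U_3$ exactly when $x'\geqq0$, $x_1\ge-\frac12$, $x_n\ge D_0$, and either $x_1\ge0$ or $x_n\ge H$. This agrees with (7).

Assume the statement for some $t<T$. Move each vertex $(-\frac12,w,H)$ by $1$. Move the vertex $(\theta,0,f_t)$ by $D_{t+1}$, where $\theta=0$ if $t=0$ and $\theta=\frac12$ otherwise. The resulting points are
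$$(\tfrac12,\,w+e',\,H+1)\quad(w\in\Delta_t),\qquad b=(\theta+D_{t+1},\,D_{t+1}e',\,f_{t+1}).$$
None is strictly below another, and all lie in the closure of $K_t$. So Lemma 2.2(ii) applies.

Within $U_{t+3}\cap K_{t+1}$, the first family removes exactly the points with $x_1<\frac12$ and $\sum_j\lfloor x'_j\rfloor\le t$. The point $b$ removes exactly those with $x_n<f_{t+1}$. This gives (7) for $t+1$.

The contact points of the moved vertices avoid $K_{t+1}$, as do those of all vertices outside $K_t$. The remaining vertices are the $(0,w,f_t)$. The ray from such a vertex stays strictly below $b$ until a middle coordinate reaches $D_{t+1}$. Its contact point therefore avoids $K_{t+1}$ too, and the induction is complete. Taking $(0,0,f_T)$ as the new origin gives (i) and (ii).

Finally, $U_3$ has a vertex on each original axis. By (7) these vertices lie outside $K_0$. They have depth zero at the third iteration, and so enter the history. □

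Every set $F$ which produces this run contains its history, and so satisfies (2) in the original coordinates. We next turn the group of vertices into a frame. We identify $\mathbb R^I$ with $\mathbb R^I\times\{0\}\subseteq\mathbb R^n$.

**Lemma 4.3** *Let $4\le2d\le n$ and $\gamma=20$. For suitable $T$ and $D$, the run of Lemma 4.2 can be continued for one iteration so that the last polyhedron $U$ and the history $L$ satisfy:*

(i) *$U\cap K\subseteq\mathbb R^n_+$, and every point of $L\cap K$ is above $14\gamma e$;*

(ii) *some vertices of $U$ form an $18$-frame $V\subset\mathbb R^I$ with a centre $z$ and scale $\gamma$; each of them has a zero coordinate in $\mathbb R^n$, and $7\gamma\le z_i-v_i\le13\gamma$ for $v\in V_i$;*

(iii) *$z-e_I\in U$, and $x+14\gamma e\in K$ for all $x\in V\cup\{z\}$.*

*Proof* Let $M=I\setminus\{1,n\}$, which meets both rows. Put
$$T=14\gamma|M|,\qquad S=T+15\gamma,\qquad D=T+2S.$$
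Let $\Delta$ be the set of points of $\mathbb Z^n_+$ supported on $M$ with coordinate sum $T$. They are vertices by Lemma 4.2. Move $w\in\Delta$ by $S-\frac12$ if all its coordinates are even, and by $S$ otherwise. For distinct $w,u\in\Delta$ there is $j\in M$ with $u_j\le w_j-1$, so no new point is strictly below another. All new points lie in $K$, and Lemma 2.2(ii) applies.

Each old vertex in $K$ lies in $[0,T]^n$, and each new point is above $(S-\frac12)e$. These old vertices therefore have depth at least $S-\frac12-T\ge14\gamma$. This proves (i).

Let $w\in\Delta$ be even and positive on $M$, and let $\iota\in\{1,2d\}$. Define $v(w,\iota)$ by taking $w+(S-1)e_M$ and replacing its $\iota$th coordinate by $w_\iota+S-\frac12$. This point is above $w$. It is not strictly below $p(w)$, because of coordinate $\iota$. It is not strictly below $p(u)$ for $u\in\Delta\setminus\{w\}$, because of a coordinate $j\in M$ with $u_j\le w_j-1$. So it belongs to $U$. It is a vertex, for the following reasons.

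- Lowering coordinate $\iota$ puts it strictly below $p(w)$.
- Lowering a coordinate $j\in M\setminus\{\iota\}$ puts it strictly below $p(w-e_j+e_l)$, for any $l\in M\setminus\{j\}$.
- Lowering any other coordinate gives a point of $K\setminus\mathbb R^n_+$.

Set $z_l=S-1+15\gamma$ on $M$ and $z_l=7\gamma$ on $I\setminus M$. Let $B$ be a row, let $i\in B$, and let $y\in[0,6\gamma]^B$ be an even integer vector with $y_i=0$. We find a vertex whose offset on $B$ is $y/\gamma$.

The set $B\setminus M$ has at most one element. Put $\kappa=y_l$ if it equals $\{l\}$, and $\kappa=0$ if it is empty. Define
$$\omega_l=y_l-\kappa-6\gamma\in[-12\gamma,0]\qquad(l\in B\cap M).$$
Extend $\omega$ by nonnegative even integers on $M\setminus B$ so that its sum is zero, and by zeros outside $M$. Let $\iota$ be the element of $\{1,2d\}$ outside $B$, and put $v=v(14\gamma e_M+\omega,\iota)$. Then
$$v_l-z_l=y_l-\kappa-7\gamma\quad(l\in B),\qquad v_l-z_l\ge-\gamma\quad(l\in I\setminus B).$$
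For the second relation, note that the only possible index of $I$ outside $B\cup M$ is $\iota$. Thus $z_i-v_i=\kappa+7\gamma$, and the offset of $v$ is $y/\gamma$ on $B$ and at least $6$ on $I\setminus B$.

Entries of $y$ equal to $120$ and $30$ give the cover and the shields. The $18$ values $42,44,\dots,76$ give the main points. Each of these vertices has $v_1=0$ or $v_n=0$, so (ii) holds.

Finally, $z-e_I$ is above $(14\gamma+S)e_M$. This point is above $14\gamma e_M\in\Delta$ and strictly below no $p(u)$, $u\in\Delta$, so it lies in $U$. The rest of (iii) follows from the value of $D$. □

Let $k_0$ be the length of this run, so that $U=U_{k_0}$.

### 4.3 Iterating the construction

When a coordinate is left outside $I$, all frames can be carried along the diagonal with prescribed steps.

**Proposition 4.4** *Let $4\le2d<n$, and let $\sigma_1>\sigma_2>\dots>0$ have sum at most $1$. There are a set $F$ producing the run of Lemma 4.3 and frames $V^j$ satisfying (6), such that every point of $V^j$ is a vertex of $U_{k_0+j-1}$ of depth greater than $\sigma_j$. For any $J$, this remains true for $j\le J$ if cuts of depth at most $\sigma_J$ may be omitted from iteration $k_0$ on.*

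*Proof* Start with $V^1=V$ and $z^1=z$ from Lemma 4.3. Apply Lemma 4.1 to $V^j$ with centre $z^j$, using a decreasing sequence of small numbers $\eta_j$ with $14\eta_j<\sigma_j-\sigma_{j+1}$. We obtain a set $Y^j\subset\mathbb R^I$ and a frame $V^{j+1}$, to which we give the centre
$$z^{j+1}=z^j+(7\eta_j+\sigma_{j+1})e_I .$$
For $v\in V^j_i$ put $s_v=z^j_i-v_i+\eta_jh(v)$, and let $P^j=\{v+s_ve:v\in V^j\}\subset\mathbb R^n$. The restriction of $v+s_ve$ to $I$ is $\hat v$, and its other coordinates equal $s_v$. By Lemmas 4.3(ii) and 4.1(iv),
$$\sigma_1<s_v<14\gamma\quad(j=1),\qquad \sigma_j<s_v<\sigma_{j-1}\quad(j\ge2).\tag{8}$$

Define $F=U[\bigcup_jP^j]$. Since $z^j\leqq z+e_I$, Lemmas 4.1(iv) and 4.3(iii) show that each $P^j$ lies in $K$. Its points have last coordinate less than $14\gamma$. By Lemma 4.3(i) we get $L\subseteq F$, so $F$ produces the initial run.

We also have $P^j\subseteq F$, because no point of $P^j$ is strictly below a point of any $P^l$. For $l=j$ this is Lemma 4.1(i). For $l>j$ it follows from (8) and the last coordinate. For $l<j$ it follows from the fact that
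$$x\in\mathbb R^I,\quad x\geqq z^j\quad\Longrightarrow\quad x\notin Y^l\qquad(l<j),\tag{9}$$
which holds because $z^j\geqq z^l+7\eta_le_I$.

Write $U^j=U_{k_0+j-1}$. We prove by induction that $V^j$ consists of vertices of $U^j$ and that $z^j-\sigma_je_I\in U^j$. For $j=1$ this follows from Lemma 4.3. Assume it for $j$. Then each $v\in V^j$ has depth $s_v>\sigma_j$. Its cut is made, so $U^{j+1}\subseteq U[P^j]$. We claim that
$$x\in\mathbb R^I\setminus Y^j,\quad x\geqq z^j\quad\Longrightarrow\quad x\in U^{j+1}.\tag{10}$$

Such an $x$ belongs to $U^j$. Suppose that $x<p(u)$ for a vertex $u$ of $U^j$. By minimality of $u$ its depth is positive, so $x<u+se$ for some $0\le s<s(u)$. The point $u+se$ lies in $U\setminus F$, and is therefore strictly below a point of some $P^l$. By (9) and the choice of $x$, we have $l>j$. Now $u\in U\cap K$, so $u\geqq0$, and the last coordinate together with (8) gives $s<\sigma_j$. Hence $u_i>z^j_i-\sigma_j$ for all $i\in I$. Thus $u$ is above $z^j-\sigma_je_I\in U^j$ and differs from it. This contradicts minimality and proves (10).

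By (10), the set $U^{j+1}$ contains $V^{j+1}$ and the point $z^{j+1}-\sigma_{j+1}e_I=z^j+7\eta_je_I$. If $x\in U^{j+1}$ and $x\leqq v\in V^{j+1}$, then $x\in U\cap K$, so $x\in\mathbb R^I$. Also $x\notin Y^j$, because $x\in U[P^j]$. Lemma 4.1(iii) gives $x=v$, which completes the induction. □

**Theorem 4.5** *For every $n\ge4$ there is a compact set $A\subset\operatorname{int}\mathbb R^n_+$ such that, for all large $k$,*
$$\ln N_k(A)\ge c\,(2\lfloor n/2\rfloor)^{k/2}.$$
*For each such $k$, a finite outcome set satisfies the same inequality.*

*Proof* Let $d=\lfloor n/2\rfloor$. For odd $n$, the first assertion follows from Proposition 4.4 and (6).

Let $n=2d$. We continue the run of Lemma 4.3 so that each $U_k$, $k\ge k_0$, has a frame $V$ of vertices, with centre $z$ and scale $\gamma$, satisfying:

(a) $z\in\operatorname{int}U_k$;

(b) $v_i<z_i$ for $v\in V_i$;

(c) no point $z+\gamma\bar v$, $v\in V$, is above a point of $L_k$.

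These conditions hold for $k=k_0$. For (c), observe that $z+\gamma\bar v=v+(z_i-v_i)e$ lies in $K$ and has a coordinate at most $13\gamma$.

Suppose they hold for $k$. They survive a small perturbation of $z$, so we may assume that
$$z_i-z_l\ne u_i-u_l\qquad(u\in Z_k,\ i\ne l).\tag{11}$$
Apply Lemma 4.1 with $\eta$ small. By (b), (c) and Lemma 4.1(i), we may move each $v\in V$ to $\hat v$. Then $U_{k+1}=U_k\setminus Y$. The points of $V'$ are above $z$ and minimal outside $Y$, so they are vertices of $U_{k+1}$. Give $V'$ the centre $z'=z+8\eta e$. Conditions (a) and (b) follow from Lemma 4.1(ii) and (iv).

To verify (c), let $v\in V'_i$ and suppose that $y\leqq v+(z'_i-v_i)e$ for some $y\in L_{k+1}$. For small $\eta$ we have $y<z+5\gamma e$. Since $y\notin Y$, Lemma 4.1(ii) gives $y\geqq z$. Take $l\ne i$ in the new block of $i$. By Lemma 4.1(iv), both $y_i-z_i$ and $y_l-z_l$ lie in $[0,15\eta)$. But $y=p(u)$ for some $u\in Z_k$, so
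$$|(u_i-u_l)-(z_i-z_l)|<15\eta.$$
The finite set $Z_k$ does not depend on $\eta$, so this contradicts (11) for small $\eta$.

The run thus continues indefinitely, and every point of every frame has positive depth. Lemma 2.2(iii) and (6) give the first assertion. For the second, in either parity, replace $F$ by $U_{k+1}$ using Lemma 2.2(i), and let $A$ correspond to its finitely many vertices. □

Theorems 3.4 and 4.5 together prove (1).

## 5 Solving problem (VP) with a tolerance

Let $0<\epsilon\le\frac12$. The implementation in [5, Sect. 5] cuts only at vertices with $t_\alpha<1-\epsilon$, and stops when there are none. Equivalently, it cuts at depths greater than $\rho=-\ln(1-\epsilon)\in[\epsilon,2\epsilon]$. Let $N(A,\epsilon)$ be the total number of vertices at which it solves a scalar problem.

Fix $R>0$, and let $\mathcal C_R$ be the class of outcome sets satisfying (2). This means that multiplying any one coordinate of the ideal point by $\exp(-R)$ gives a point of $A^\lozenge$. Constants in this section may depend on $R$.

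Some hypothesis is needed, since the finite termination asserted in [5, Sect. 4, comment (b)] can fail. For $A=\{(1,\frac12,1),(\frac12,1,1)\}$, no cut removes $(1,1,0)$. Every $A_k$ therefore has a vertex $(1,1,a)$, at which $t_\alpha\le\frac12$.

**Theorem 5.1** *Let $n\ge5$.*

(i) *For every $A\in\mathcal C_R$, the method stops within $nR/\epsilon+2$ iterations, and $N(A,\epsilon)\le\exp\exp(C/\epsilon)$.*

(ii) *For every small $\epsilon$, some $A\in\mathcal C_R$ has $N(A,\epsilon)\ge\exp\exp(c/\epsilon)$.*

(iii) *There is a single $A\in\mathcal C_R$ with $N(A,\epsilon)\ge\exp\exp\big(c/(\epsilon\ln^2(1/\epsilon))\big)$ for all small $\epsilon$.*

*Proof* A vertex $v'$ of $U_{k+1}$ of depth greater than $\rho$ is above a vertex $v$ of $U_k$, whose depth is at least as large. The cut at $v$ was made, so $v'_i\ge v_i+\rho$ for some $i$. Hence a vertex of $U_k$ of depth greater than $\rho$ has coordinate sum at least $(k-1)\rho$. This sum is at most $nR$, and (i) follows from Theorem 3.4.

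For the lower bounds use Proposition 4.4 with $d=2$. Its sets satisfy (2) with a constant depending only on $n$. A dilation of $F$ multiplies all depths by the same factor, so it suffices to treat this one value of $R$. When $\rho$ is smaller than every positive depth in the fixed initial run, the tolerance does not alter that run. If also $\sigma_J\ge\rho$, then $N(A,\epsilon)\ge|V^J|$, and (6) applies.

For (ii), take $J=\lfloor1/(4\rho)\rfloor$, choose $\sigma_1>\dots>\sigma_J$ in $(\rho,2\rho)$, and let the remaining terms have sum at most $\frac12$. For (iii), take $\sigma_j=1/(3(j+1)\ln^2(j+1))$. □

The growth comes from solving many problems on nearly identical rays. It can be avoided while the problems within each iteration remain independent. The following rule is in the spirit of the logarithmic grid of Papadimitriou and Yannakakis [9]. It uses Hilbert's projective distance between rays, which in our coordinates is
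$$\delta(u,v)=\max_i(u_i-v_i)-\min_i(u_i-v_i).$$

**Step 1.** Put $Z=\emptyset$, $U_1=\mathbb R^n_+$ and $k=1$.

**Step 2.** Scan the vertices of $U_k$. Add a vertex $v$ to $Z$ if $\delta(u,v)>\rho/3$ for every $u$ already in $Z$.

**Step 3.** Compute the contact points of the added vertices.

**Step 4.** Stop if every vertex $v$ of $U_k$ satisfies $p(u)\leqq v+\rho e$ for some $u\in Z$. Otherwise put $U_{k+1}=\mathbb R^n_+[p(Z)]$, increase $k$ and return to Step 2.

**Proposition 5.2** *For $n\ge2$ and $A\in\mathcal C_R$, this algorithm stops within $3nR/\epsilon+2$ iterations, after computing at most $(12R/\epsilon+1)^{n-1}$ contact points. Its last approximation satisfies $(1-\epsilon)A_k\subseteq A^\lozenge\subseteq A_k$.*

*Proof* The vectors $(v_i-v_n)_{i<n}$, $v\in Z$, lie in $[-R,R]^{n-1}$. No two of them lie in one cube of side $\rho/6$. This bounds $|Z|$.

After Step 2, each vertex $v$ of $U_k$ has some $u\in Z$ with $\delta(u,v)\le\rho/3$. The point $p=p(u)$ belongs to $F$, and no point of $F$ is strictly below it. Therefore
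$$\min_i(p_i-v_i)\le s(v)\le\max_i(p_i-v_i)\le\min_i(p_i-v_i)+\rho/3 .$$
If $s(v)\le2\rho/3$, then $v$ passes the test of Step 4. Otherwise every point of $U_{k+1}$ above $v$ exceeds it by at least $\rho/3$ in some coordinate. The argument of Theorem 5.1(i) now bounds the number of iterations. The inclusions follow from the stopping test. □

The order $\epsilon^{-(n-1)}$ is necessary for this stopping test. Indeed, take $F=\{x\geqq0:\sum_ix_i\ge R\}$. For a given $p\in F$, the points $x$ with $\sum_ix_i=R$ and $p\leqq x+\rho e$ lie in a simplex of diameter $O(\rho)$.

## 6 Conclusion

Simultaneous radial cuts create at most $n^{k-1}$ vertices for two or three objectives. From four objectives on they can create doubly exponentially many, and the base of the worst-case growth is $\sqrt n+O(1)$. For at least five objectives, a tolerance on the depth of the cuts still permits doubly exponential cost. Separating the rays gives a polynomial bound on the class $\mathcal C_R$.

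We have not determined the exact base for $n\ge6$, nor the worst-case order of $N(A,\epsilon)$ for $n=3,4$. Our examples are built on many scales. Whether a smooth or convex outcome set can produce the same growth remains open.
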